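# THE EXACT COST OF CONSTANT PARAMETERS IN INERTIAL METHODS FOR NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** With constant parameters, Shehu's inertial Krasnoselskii-Mann iteration evaluates the operator at a convex combination of two running averages. We ask how fast a method can be if it may use any number of averages, or arbitrary real coefficients, provided that these do not depend on the iteration counter. Among such stationary methods with bounded worst-case residuals, we show that the least $L$ for which $\|w_n-Tw_n\|\le L\,\mathrm{dist}(w_0,F(T))/n$ can be guaranteed, for all $1\le n\le N$ and all nonexpansive $T$ with a fixed point in Hilbert space, is

$$\Big(\frac{2}{\pi e}+o(1)\Big)\log N .$$

An extension of Shehu's iteration attains this value asymptotically. We also prove a sharp weighted version. On an infinite horizon, a rate $O(L_n/n)$ with $L_n$ nondecreasing is attainable in this class if and only if $\sum 1/(nL_n)<\infty$.

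**Keywords and phrases:** Nonexpansive Mappings, Inertial Extrapolation, Stationary Methods, Optimal Rate of Convergence, Hilbert Spaces.

**2020 Mathematics Subject Classification:** 47H09, 47J26, 65K15, 90C60.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space and let $T:H\to H$ be nonexpansive, with nonempty fixed point set $F(T)$. For fixed $\beta\in(0,1)$, the Krasnoselskii-Mann iteration

$$w_{n+1}=T_\beta w_n,\qquad T_\beta:=(1-\beta)I+\beta T,\tag{1}$$

has a worst-case residual $\|w_n-Tw_n\|$ of order $n^{-1/2}$; see [7, 8]. Inertial terms have been added to (1) in order to speed it up, for instance in [5]. Shehu [20] proposed a variant which, for constant parameters and $x_0=x_1$, reads

$$w_n=x_n+\theta(x_n-x_{n-1}),\qquad x_{n+1}=(1-\alpha)x_n+\alpha T_\beta w_n.\tag{2}$$

For $0\le\theta\le1$ and $0<\alpha<1/2$, he proved weak convergence and $\min_{i\le n}\|w_i-Tw_i\|=O(n^{-1/2})$.

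Faster rates are available when the coefficients vary with $n$. Halpern's iteration has residual at most $2\,\mathrm{dist}(w_0,F(T))/(n+1)$ [14], and this is optimal [18]. The order $1/n$ also holds in normed spaces [9, 19]. Inertial schemes reach this order through schedules that depend on $n$ [6], or on both $n$ and the horizon [21]. Schedules and constant parameters are compared experimentally in [13].

Our starting point is that (2) can be rewritten as

$$w_{n+1}=(1-c)x_{n+1}+c\,T_\beta w_n,\qquad c=\frac{\alpha\theta}{1-\alpha}.\tag{3}$$

Shehu's conditions give $0\le c<1$. So his extrapolated point is a convex combination of two running averages of the values $T_\beta w_k$, with rates $\alpha$ and $1$. How much can be gained by using more averages, and could any other choice of constant coefficients do better?

To make this precise, we call a real sequence $u=(u_k)_{k\ge1}$ a *stationary method* and let it generate

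$$w_n=w_0-\sum_{k=1}^n u_k\,(w_{n-k}-Tw_{n-k}).\tag{4}$$

The weight of a residual thus depends only on its age. This class contains (1) and (2). It also contains every linear recursion with constant scalar coefficients and any number of auxiliary vectors that is driven by the residuals and started at rest. Put

$$R_n(u):=\sup\frac{\|w_n-Tw_n\|}{\mathrm{dist}(w_0,F(T))},$$

where the supremum is over all $H$, $T$ and $w_0\notin F(T)$. We call $u$ *stable* if $\sup_nR_n(u)<\infty$. Our main result is that, as $N\to\infty$,

$$\inf_{u\text{ stable}}\ \max_{1\le n\le N}\,nR_n(u)\ \sim\ \frac{2}{\pi e}\log N.\tag{5}$$

For Halpern's iteration the corresponding maximum is less than $2$. More generally, Theorems 2 and 3 show that for every continuous $\varphi:[0,1]\to(0,\infty)$,

$$\inf_{u\text{ stable}}\ \max_{1\le n\le N}\,\varphi\Big(\frac{\log n}{\log N}\Big)\,nR_n(u)\ \sim\ \frac{2\log N}{\pi e}\int_0^1\varphi.\tag{6}$$

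This is the exact trade-off between accuracy at early and at late iterations. The upper bound holds for all nonexpansive maps, while the lower bound needs only linear maps of the plane. Theorem 4 settles the infinite horizon: a single stationary method can achieve $(\log n)^{1+\varepsilon}/n$, but none achieves $(\log n)/n$.

The closest earlier results that we know are the lower bounds for stationary methods with a fixed finite memory in [2, 12], which include an $n^{-1/2}$ barrier for monotone problems. Our lower bound places no limit on memory. The methods we construct belong to Mann's class [16]; the stability of another stationary member of that class is studied for linear maps in [11]. Combining several momentum time scales was proposed in [15]. The proof of Theorem 1 borrows the cancellation of common weights from [7] and the style of induction from [19]. The lower bound is a conservation law in the spirit of Bode's integral [4], and its last step resembles the Cauchy averaging used in spectral theory [1].

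Section 2 collects preliminary facts. Section 3 introduces the method and proves weak convergence. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes.

## 2. PRELIMINARIES

Besides the theorems of Helly, Bochner and Phragmén-Lindelöf, we use three lemmas. The first combines Opial's lemma with the demiclosedness of $I-T$.

**Lemma 1:** ([3, 17]) If $\|w_n-Tw_n\|\to0$ and $\lim_n\|w_n-x^*\|$ exists for every $x^*\in F(T)$, then $\{w_n\}$ converges weakly to a point of $F(T)$.

**Lemma 2:** (Herglotz, Carathéodory; see [10]) Let $f(z)=\sum c_nz^n$ have nonnegative real part in the unit disc. Then

$$f(z)=i\,\mathrm{Im}\,c_0+\int\frac{1+ze^{it}}{1-ze^{it}}\,d\varsigma(t)$$

for a unique positive measure $\varsigma$ on the circle, of mass $\mathrm{Re}\,c_0$. Hence $|c_n|\le2\,\mathrm{Re}\,c_0$ for $n\ge1$, and $|f(z)-f(0)|\le\frac{2|z|}{1-|z|}\mathrm{Re}\,f(0)$.

**Lemma 3:** Let $\nu$ be a probability measure on $(0,1]$ such that $dm:=d\nu/\alpha$ is finite. For a bounded sequence $v=(v_n)_{n\in\mathbb Z}$ in $H$, put

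$$v_n^\alpha:=\sum_{k\ge1}\alpha(1-\alpha)^{k-1}v_{n-k},\qquad \bar v_n:=\int v_n^\alpha\,d\nu,\qquad E_n(v):=\int\|v_n^\alpha\|^2\,dm,$$

$$D_n(v):=\int\Big(\|v_n^\alpha-\bar v_n\|^2+(1-\alpha)\|v_n-v_n^\alpha\|^2\Big)\,d\nu.$$

Whenever $\|v_n\|\le\|\bar v_n\|$, we have

$$E_{n+1}(v)+D_n(v)\le E_n(v).\tag{7}$$

**Proof:** Since $v_{n+1}^\alpha=(1-\alpha)v_n^\alpha+\alpha v_n$,

$$\|v_{n+1}^\alpha\|^2-\|v_n^\alpha\|^2=\alpha\big(\|v_n\|^2-\|v_n^\alpha\|^2-(1-\alpha)\|v_n-v_n^\alpha\|^2\big).$$

Integration against $m$ gives $E_{n+1}-E_n=\|v_n\|^2-\|\bar v_n\|^2-D_n$. ∎

## 3. WEAK CONVERGENCE ANALYSIS

Given a probability sequence $(p_k)_{k\ge1}$, consider the iteration

$$w_n=\sum_{k\ge1}p_k\,y_{n-k},\qquad y_n:=Tw_n\ \ (n\ge0),\qquad y_n:=w_0\ \ (n<0).\tag{8}$$

This is the stationary method with $\sum u_kz^k=P/(1-P)$, where $P=\sum p_kz^k$. For $x^*\in F(T)$, induction shows that all $w_n$ and $y_n$ lie in the ball of radius $\|w_0-x^*\|$ about $x^*$. In particular, the method is stable.

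If $p_k=\int\alpha(1-\alpha)^{k-1}d\nu(\alpha)$, then (8) becomes

$$w_n=\int y_n^\alpha\,d\nu(\alpha),\qquad y_{n+1}^\alpha=(1-\alpha)y_n^\alpha+\alpha Tw_n,\qquad y_0^\alpha=w_0.\tag{9}$$

By (3), Shehu's iteration is (9) applied to $T_\beta$, with $\nu$ carried by two points.

**Theorem 1:** Let $T$ be a nonexpansive self-map of a normed space and let $x^*\in F(T)$. Suppose that $(p_k)$ is positive and nonincreasing, with $\mu:=\sum kp_k<\infty$, and put $\kappa_n:=\min_{k\le n}k^2p_k$. Then (8) satisfies, for $n\ge1$ and $k\ge0$,

$$\|y_n-y_{n-k}\|\le\frac{48\mu k}{n\kappa_n}\|w_0-x^*\|,\qquad \|w_n-Tw_n\|\le\frac{48\mu^2}{n\kappa_n}\|w_0-x^*\|.\tag{10}$$

If the space is a Hilbert space and $n\kappa_n\to\infty$, then $\{w_n\}$ converges weakly to a fixed point of $T$.

**Proof:** Fix $n$, and put $d:=2\|w_0-x^*\|$, $A:=12\mu/\kappa_n\ge12$ and $\delta_j:=\|y_j-y_{j-1}\|\le d$. We prove by induction that $\delta_j\le Ad/j$ for $1\le j\le n$. This is clear for $j\le A$.

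For $j>A$ let $r:=\lceil2j/A\rceil$, so that $2j/A\le r\le3j/A\le j/4$. In the identity

$$w_j-w_{j-1}=\sum_kp_k(y_{j-k}-y_{j-k-1}),$$

split $p_k=(p_k-p_r)_++\min\{p_k,p_r\}$. By summation by parts, the second piece contributes $\sum_{k\ge r}(p_k-p_{k+1})(y_{j-1}-y_{j-k-1})$, which has norm at most $p_rd$. For $k\le r$ we have $1/(j-k)\le1/j+2k/j^2$. Therefore

$$\delta_j\le\sum_{k\le r}(p_k-p_r)\delta_{j-k}+p_rd\le\frac{Ad}{j}\Big(1-rp_r+\frac{2\mu}{j}+\frac{rp_r}{2}\Big).$$

Since $rp_r\ge\kappa_n/r\ge4\mu/j$, the induction is complete.

It follows that $\|y_n-y_{n-k}\|\le2Adk/n$ for $k\le n/2$. For $k>n/2$ this bound is trivial. Averaging it with the weights $p_k$ gives the second bound in (10).

For the last assertion, put $d_n:=\|y_n-x^*\|$ and $V_n:=\sum_{k\ge0}d_{n-k}\sum_{i>k}p_i$. For $n\ge0$,

$$V_n-V_{n-1}=d_n-\sum_{k\ge1}p_kd_{n-k}\le0.$$

By (10) and dominated convergence, $V_n-\mu d_n\to0$. Hence $d_n$ converges, and so does $\|w_n-x^*\|$. Now apply Lemma 1. ∎

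## 4. RATE OF CONVERGENCE ANALYSIS

Fix a continuous $\varphi:[0,1]\to(0,\infty)$ and a number $c$ with $0<c<1/\int_0^1\varphi$. Put

$$\Lambda:=\log N,\qquad M(x):=\Big(1-c\int_0^x\varphi\Big)^{-1},$$

so that $M'=c\varphi M^2$. For large $N$, let $\nu$ have the density

$$\rho(\alpha):=\frac1\Lambda M'\Big(\frac{\log(1/\alpha)}{\Lambda}\Big)\mathbf 1_{[1/N,1)}(\alpha)+\Lambda^{-1/2}\,\mathbf 1_{[\Lambda^{-2},1)}(\alpha)\tag{11}$$

on $(0,1)$, and place the remaining mass $1-O(\Lambda^{-1/2})$ at $\alpha=1$. The second term in (11) serves only to control the first $\Lambda^2$ iterations.

**Theorem 2:** The methods (9) defined by (11) satisfy

$$\limsup_{N\to\infty}\ \frac1\Lambda\max_{1\le n\le N}\varphi\Big(\frac{\log n}{\Lambda}\Big)\,nR_n\le\frac{2}{\pi e\,c}.$$

Letting $c\uparrow1/\int_0^1\varphi$ gives the upper bound in (6).

**Proof:** Uniformly for $x\in[0,1]$,

$$m([N^{-x},1])=M(x)+o(1).\tag{12}$$

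In particular, $\mu=m((0,1])$ is bounded. We have $p_1\ge1/2$, and $\int_{1/k}^1\alpha(1-\alpha)^{k-1}d\alpha\ge1/(4k^2)$ for $k\ge2$. Hence $1/\kappa_n=O(\Lambda)$ for $n\le N$, and $1/\kappa_n=O(\sqrt\Lambda)$ for $n\le\Lambda^2$. By Theorem 1, $nR_n=o(\Lambda)$ uniformly for $n\le\Lambda^2$.

Now take a sequence $N\to\infty$. For each $N$ take an operator $T$, a starting point, and an index $S\in[\Lambda^2,N]$. After translating and scaling, we may assume that $0\in F(T)$ and $\|w_0\|=\mathrm{dist}(w_0,F(T))=1$. We may also assume that $\log S/\Lambda\to x$. Write

$$\ell:=S/\Lambda\to\infty,\qquad M:=M(x),\qquad b:=\pi M'(x)/M.$$

Since $2M/(eb)=2/(\pi ec\,\varphi(x))$, it suffices to find a subsequence along which

$$\limsup\ \ell\,\|w_S-Tw_S\|\le\frac{2M}{eb}.$$

*Step 1: the energies.* Put $(\Delta_jy)_n:=y_n-y_{n-j}$. Since $\bar y_n=w_n$ and $T$ is nonexpansive, (7) holds for $v=y$ when $n\ge0$, and for $v=\Delta_jy$ when $n\ge j$.

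Fix any $t_0>0$. By Theorem 1, for $t_0S\le n\le S$,

$$\|y_n-y_{n-k}\|\le\frac{Ck}{\ell},\qquad\|y_n-y_n^\alpha\|\le\frac{C}{\alpha\ell},\qquad\|y_n-w_n\|\le\frac C\ell.\tag{13}$$

Here and below, $C$ may depend on $t_0$ but not on $N$.

Call $\alpha$ *fast* if $\alpha\ge\Lambda^{3/2}/S$, and *slow* if $\alpha\le1/(S\Lambda)$. By (12), the fast rates have $m$-mass $M+o(1)$. The intermediate rates have $m$-mass $O(\Lambda^{-1/2}\log\Lambda)=o(1)$. For fast $\alpha$, (13) gives $\|y_n^\alpha-y_n\|\le C/\sqrt\Lambda$. For slow $\alpha$, we have $\|y_n^\alpha-w_0\|\le2\alpha S\le2/\Lambda$. Consequently, uniformly for $t_0S\le n\le S$ and $j=O(\ell)$,

$$E_n(y)=M\|y_n\|^2+m(\text{slow})+o(1),\qquad E_n(\Delta_jy)=M\|y_n-y_{n-j}\|^2+o(1).\tag{14}$$

*Step 2: local spectral measures.* The energies are nonincreasing in $n$. By (14), Helly's theorem and a diagonal argument, there is a subsequence along which, for $n=\lfloor tS\rfloor$,

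$$\|y_n\|^2\to\psi(t),\qquad\|y_n-y_{n-\lfloor\tau\ell\rfloor}\|^2\to d(t,\tau),$$

for all $t\in(0,1]$ and all rational $\tau\ge0$. By (13), this extends to all $\tau\ge0$. The limits are nonincreasing in $t$. Moreover, $d$ is continuous in $\tau$, and $d(t,\tau)\le C^2\tau^2$ for $t>t_0$.

Call $t\in(0,1)$ *regular* if $\psi$ and all $d(\cdot,\tau)$ with rational $\tau$ are continuous at $t$. All but countably many $t$ are regular. At a regular $t$, monotonicity and (13) give the same limits for any indices with $n/S\to t$ and any lags with $j/\ell\to\tau$. Since $\ell/S\to0$, polarization yields

$$\langle y_{n-\lfloor\tau\ell\rfloor},y_{n-\lfloor\tau'\ell\rfloor}\rangle\to\psi(t)-\tfrac12d(t,|\tau-\tau'|)=\int_{[0,\infty)}\cos\big((\tau-\tau')\omega\big)\,d\chi_t(\omega).\tag{15}$$

The positive measure $\chi_t$ exists by Bochner's theorem, because a limit of Gram matrices is positive semidefinite. Put $Q_i(t):=\int\omega^i\,d\chi_t$. Then $Q_0(t)\le1$, and $Q_2(t)\le C^2$ by Fatou's lemma.

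*Step 3: dissipation.* Let $(v,q)$ be either $(y,1)$ or $(\Delta_{\lfloor\tau\ell\rfloor}y,\ 2-2\cos\tau\omega)$. Let $t$ be regular, $n=\lfloor tS\rfloor$, and $\alpha=a/\ell$ with $a>0$ fixed. The rescaled geometric weights converge to the exponential density with rate $a$. So (15) gives

$$\|v_n-v_n^\alpha\|^2\to\int\Big|1-\frac{a}{a+i\omega}\Big|^2q\,d\chi_t=\int\frac{\omega^2}{a^2+\omega^2}\,q\,d\chi_t.$$

By (13), $\|v_n^\alpha-\bar v_n\|^2$ has the same limit. By (11), $S\,d\nu\ge(M'(x)+o(1))\,da$ on compact subsets of $\{a>0\}$. Fatou's lemma gives

$$\liminf S\,D_n(v)\ge2M'(x)\int_0^\infty\!\!\int\frac{\omega^2}{a^2+\omega^2}\,q\,d\chi_t\,da=Mb\int\omega\,q\,d\chi_t.$$

Sum (7), use (14), and apply Fatou's lemma again. For regular $s<t$ we obtain

$$\int q\,d\chi_t+b\int_s^t\!\!\int\omega\,q\,d\chi_r\,dr\le\int q\,d\chi_s.$$

Integrating against $d\tau/(\pi\tau^2)$ on $(0,\infty)$ gives this inequality for $q=\omega$. Dividing by $\tau^2$ and letting $\tau\to0$ gives it for $q=\omega^2$. Thus

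$$Q_i(t)+b\int_s^tQ_{i+1}(r)\,dr\le Q_i(s),\qquad i=0,1,2.\tag{16}$$

*Step 4: the second moment.* For $0\le r\le1$, let $f_r(\omega):=e^{2r}(1-r+rb\omega/2)^2$. This is a quadratic polynomial in $\omega$ with nonnegative coefficients. For $\omega\ge0$,

$$\partial_rf_r-b\omega f_r=-\tfrac r2\,e^{2r}\,(1-r+rb\omega/2)\,(b\omega-2)^2\le0.$$

By (16), $dQ_i\le-bQ_{i+1}\,dr$ in the sense of measures. Multiply these inequalities by the coefficients of $f_{r-s}$ and integrate by parts over $[s,t]$. This gives

$$\tfrac14e^{2(t-s)}(t-s)^2b^2Q_2(t)\le\int f_{t-s}\,d\chi_t\le\int f_0\,d\chi_s\le1.$$

Letting $s\downarrow0$, we get

$$B:=\sqrt{Q_2(t)}\le\frac{2}{b\,t\,e^t}.\tag{17}$$

*Step 5: the residual.* Fix a regular $t$ and let $v:=\Delta_1y$. Then $v_n^\alpha=\alpha(y_{n-1}-y_{n-1}^\alpha)$. For $tS<n\le S$, (13) gives $\|v_n^\alpha\|\le C/\ell$, and hence $E_n(v)\le C/\ell^2$. By (7), there is an index $n\in(tS,S]$ with

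$$\int\|v_n^\alpha-\bar v_n\|^2\,d\nu\le D_n(v)\le\frac{C}{S\ell^2},\tag{18}$$

where $C$ now depends on $t$.

By (7) and (14), $\limsup\|y_{n-1}-y_{n-1-j}\|^2\le d(t,\tau)\le B^2\tau^2$ whenever $j/\ell\to\tau$. So, for each fixed $a>0$,

$$\limsup\ \ell\|v_n^{a/\ell}\|\le a\int_0^\infty ae^{-a\tau}B\tau\,d\tau=B.$$

For any fixed $A>1$ and large $N$, (11) and (18) give $\int_1^A\ell^2\|v_n^{a/\ell}-\bar v_n\|^2da\le C$, with $C$ independent of $A$. The triangle inequality in $L^2([1,A];H)$ then yields

$$\limsup\ \ell\|\bar v_n\|\le B+\sqrt{C/(A-1)}.$$

Hence $\limsup\ell\|\bar v_n\|\le B$.

We now estimate $\ell^2E_n(v)$. By (18),

$$\ell^2\int_{\text{fast}}\|v_n^\alpha-\bar v_n\|^2\,dm\le C\Lambda^{-3/2}.$$

The intermediate rates contribute $o(1)$, because their mass is $o(1)$. The slow rates contribute $o(1)$, because $\|v_n^\alpha\|\le2\alpha$. Therefore

$$\ell^2E_{S+1}(v)\le\ell^2E_n(v)\le MB^2+o(1).$$

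Finally,

$$Tw_S-w_S=\int(y_S-y_S^\alpha)\,d\nu=\int v_{S+1}^\alpha\,dm.$$

The slow rates contribute at most $2\mu/(S\Lambda)=o(1/\ell)$ to this integral. The other rates have mass $M+o(1)$, so the Cauchy-Schwarz inequality gives $\limsup\ell\|w_S-Tw_S\|\le MB$. Using (17) and letting $t\uparrow1$ through regular values completes the proof. ∎

## 5. LOWER BOUND ANALYSIS

We attach a probability measure to each stable method. We then show that every scale on which the method is fast uses up a definite part of its mass.

Take $H=\mathbb C$, $w_0=1$ and $Tx=\zeta x$, where $|\zeta|\le1$ and $\zeta\ne1$. The number $s:=\frac1{1-\zeta}-\frac12$ ranges over the closed right half-plane. Let $g_n(s):=w_n-Tw_n$, so that $|g_n(s)|\le R_n$. By (4), as formal power series,

$$G_s:=\sum_{n\ge0}g_n(s)z^n=\frac1{(1-z)(s+K)},\qquad K:=\frac12+\sum_{k\ge1}u_kz^k.\tag{19}$$

If $u$ is stable, every $G_s$ is analytic in the unit disc. So $K$ is meromorphic there and omits the closed left half-plane. It therefore has no poles, and $\mathrm{Re}\,K>0$.

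Let $\sigma$ be the measure that Lemma 2 associates with $2K$. It is a probability measure, and it is symmetric because the $u_k$ are real. Applying Lemma 2 to $1/(s+K)$ gives $|g_n(s)|\le2+4n$, whatever the stable method.

From now on we put $z=e^{-\lambda}$, regard $K$ and $G_s$ as functions of $\lambda$, and extend $\sigma$ periodically to $\mathbb R$. For $y>0$,

$$\mathrm{Re}\,K(y+i\xi)=\int_{\mathbb R}\frac{y\,d\sigma(t)}{y^2+(\xi-t)^2},\qquad h(y):=yK(y)=\int_{\mathbb R}\frac{y^2\,d\sigma(t)}{y^2+t^2}.\tag{20}$$

For $y\le1$ we have $h(y)\le\frac y2\coth\frac y2\le2$.

**Lemma 4:** Fix $\eta\in(0,1)$, $\tau\in(0,1]$ and $C_0\ge1$. Consider a sequence of stable methods, together with numbers $\omega\to0$ and $L\ge1$ such that $\log L=o(\log(1/\omega))$. The index of the sequence is suppressed. Suppose that

$$nR_n\le C_0L\ \ \text{for }1\le n<\omega^{-1+\eta},\qquad nR_n\le L\ \ \text{for }\omega^{-1+\eta}\le n\le\omega^{-1-\eta}.\tag{21}$$

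Put $I:=(\omega,(1+\tau)\omega]$. Then:

(i) $\liminf L\sigma(I)>0$;

(ii) if $Lh(\omega)\to\infty$, then $\liminf L\sigma(I)\ge\dfrac{\tau}{(1+\tau)\pi e}$.

**Proof:** *Step 1: derivative bounds.* Let $k\ge1$ be fixed and let $\log y\sim\log\omega$. Uniformly for $\mathrm{Re}\,s\ge0$ and $\mathrm{Re}\,\lambda=y$,

$$|G_s^{(k)}(\lambda)|\le\sum_nn^k|g_n(s)|e^{-ny}\le(1+o(1))\frac{L\,(k-1)!}{y^k}.\tag{22}$$

Indeed, the second range in (21) gives the main term, and the first gives at most $C_0L\omega^{-k(1-\eta)}=o(L/y^k)$. The remaining terms sum to $o(1)$, because $|g_n|\le2+4n$.

Write $q(\lambda):=1-e^{-\lambda}$ and $h:=h(\omega)$. Differentiating (19) at $\lambda=\omega$, first with $s=0$ and then with $s=K(\omega)$, gives

$$G_0'(\omega)-4G_{K(\omega)}'(\omega)=\frac{q'(\omega)}{q(\omega)^2K(\omega)}\sim\frac1{\omega h}.$$

By (22), it follows that $\liminf Lh\ge1/5$.

Suppose that (i) or (ii) fails. Along a subsequence there are then numbers $a>0$ with

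$$\sigma(I)\le a,\qquad\frac ah\to0,\qquad\log a=o(\log\omega),\qquad aL\to\vartheta<\frac{\tau}{(1+\tau)\pi e}.\tag{23}$$

For (i), take $a=\sigma(I)+1/(L\log(1/\omega))$. For (ii), take $a=\vartheta/L$ with a suitable $\vartheta>0$. We show that (23) is impossible.

*Step 2: rescaling.* Fix $\varepsilon\in(0,1/4)$, an integer $k\ge1$, and $Y>k$. Let

$$J:=[(1+\varepsilon\tau)\omega,\ (1+\tau-\varepsilon\tau)\omega],\qquad A:=\frac{\pi a}{|J|},\qquad b(\xi):=\int_{\mathbb R\setminus I}\frac{d\sigma(t)}{(\xi-t)^2}.$$

For $\xi\in J$ and $t\notin I$, the numbers $(\xi-t)^2$ and $\omega^2+t^2$ are comparable. Since $\sigma(I)=o(h)$, eventually $c_1h\le\omega^2b(\xi)\le c_2h$ on $J$, with positive constants depending only on $\varepsilon$ and $\tau$.

Put $y:=YA\omega^2/(c_1h)$. The Poisson kernel in (20) has integral $\pi$. So, by averaging over $J$, we can choose $\xi\in J$ with

$$\int_I\frac{y\,d\sigma(t)}{y^2+(\xi-t)^2}\le A.$$

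Put $\gamma:=A/b(\xi)$. This is comparable to $a\omega/h$, so $\gamma/\omega\to0$ and $\log\gamma\sim\log\omega$. Also $Y\le y/\gamma\le Yc_2/c_1$, so we may assume that $y/\gamma\to Y'\ge Y$. Define, for $\mathrm{Re}\,\lambda>0$,

$$\widetilde K(\lambda):=\frac{K(i\xi+\gamma\lambda)-i\,\mathrm{Im}\,K(i\xi+y)}{A}.$$

Split $\mathrm{Re}\,\widetilde K$ by means of (20). The part coming from $\mathbb R\setminus I$ tends locally uniformly to $\mathrm{Re}\,\lambda$, since there $|\xi-t|\ge\varepsilon\tau\omega$ and $\gamma=o(\omega)$. The part coming from $I$ is nonnegative, and it is at most $1$ at $\lambda=y/\gamma$, where $\widetilde K$ is real.

By Lemma 2, the functions $\widetilde K$ are locally bounded. Hence a subsequence converges locally uniformly to $\lambda+\Sigma(\lambda)$, where

$$\mathrm{Re}\,\Sigma\ge0,\qquad\Sigma(Y')\in[0,1].$$

For $E\in\mathbb R$, choose $s:=i\big(AE-\mathrm{Im}\,K(i\xi+y)\big)$. By (19),

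$$i\xi A\,G_s(i\xi+\gamma\lambda)\to\frac1{iE+\lambda+\Sigma(\lambda)}$$

locally uniformly, and hence with all derivatives. Moreover,

$$\limsup\ \xi AL\le\kappa:=\frac{(1+\tau)\pi\vartheta}{(1-2\varepsilon)\tau}.$$

Thus (22) gives, for all real $E$ and $\mathrm{Re}\,\lambda>0$,

$$\Big|\partial_\lambda^k\,\frac1{iE+\lambda+\Sigma(\lambda)}\Big|\le\frac{\kappa\,(k-1)!}{(\mathrm{Re}\,\lambda)^k}.\tag{24}$$

*Step 3: the maximum principle.* For $\mathrm{Re}\,v\ge0$, let

$$\Psi(v):=\partial_\lambda^k\,\frac1{\lambda+\Sigma(\lambda+v)}\bigg|_{\lambda=k}.$$

On the disc $|\lambda-k|\le k/2$ the denominator has real part at least $k/2$. So $\Psi$ is analytic and bounded. For $v=-iE$, (24) gives $|\Psi(v)|\le\kappa(k-1)!/k^k$. By the Phragmén-Lindelöf theorem, the same bound holds at $v=Y'-k$.

Lemma 2, applied on the disc of radius $Y'$ about $Y'$, gives

$$|\Sigma(Y'+\lambda-k)-\Sigma(Y')|\le2k/Y\qquad\text{for }|\lambda-k|\le k/2.$$

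By Cauchy's estimate,

$$|\Psi(Y'-k)|\ge\frac{k!}{(k+\Sigma(Y'))^{k+1}}-\frac{C_k}{Y}\ge\frac{k!}{(k+1)^{k+1}}-\frac{C_k}{Y},$$

where $C_k$ depends only on $k$. The number $\kappa$ depends on neither $Y$ nor $k$. Letting $Y\to\infty$ gives $\kappa\ge(k/(k+1))^{k+1}$, and letting $k\to\infty$ gives $\kappa\ge1/e$. For small $\varepsilon$, this contradicts (23). ∎

**Theorem 3:** Let $\varphi:[0,1]\to(0,\infty)$ be continuous. For any stable stationary methods $u^{(N)}$,

$$\liminf_{N\to\infty}\ \frac1{\log N}\max_{1\le n\le N}\varphi\Big(\frac{\log n}{\log N}\Big)\,nR_n(u^{(N)})\ge\frac2{\pi e}\int_0^1\varphi.$$

**Proof:** Let $Q$ exceed the left side, and pass to a sequence of $N$ along which the maximum is at most $Q\Lambda$, where $\Lambda=\log N$. Fix $\varepsilon\in(0,1/2)$ and $\tau\in(0,1]$. Choose $\eta\in(0,\varepsilon)$ such that $\varphi(x')\ge\varphi(x)/(1+\varepsilon)$ whenever $|x'-x|\le\eta$.

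For $x\in[\varepsilon,1-\varepsilon]$, condition (21) holds with

$$\omega=N^{-x},\qquad L=(1+\varepsilon)Q\Lambda/\varphi(x),\qquad C_0=\max\varphi/\min\varphi.$$

Lemma 4 applies to every choice $x=x_N$, so its conclusions hold uniformly in $x$.

Consider the points $\omega_i:=N^{-1+\varepsilon}(1+\tau)^i=:N^{-x_i}$, for those $i\ge0$ with $x_i\ge\varepsilon$. By Lemma 4(i), there is $c_0>0$ such that $\sigma((\omega_i,\omega_{i+1}])\ge c_0/\Lambda$ for all these $i$ and all large $N$. By (20),

$$h(\omega_i)\ge\tfrac12\sigma((0,\omega_i])\ge\frac{c_0\,i}{2\Lambda}.$$

So Lemma 4(ii) applies uniformly for $i\ge\sqrt\Lambda$, and gives

$$\sigma((\omega_i,\omega_{i+1}])\ge\Big(\frac{\tau}{(1+\tau)\pi e}-o(1)\Big)\frac{\varphi(x_i)}{(1+\varepsilon)Q\Lambda}.$$

These intervals are disjoint and lie in $(0,\pi)$, which has mass at most $1/2$ by symmetry. The $x_i$ have spacing $\log(1+\tau)/\Lambda$. Summing and letting $N\to\infty$, we obtain

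$$\frac12\ge\frac{\tau}{(1+\tau)\log(1+\tau)}\cdot\frac1{(1+\varepsilon)\pi eQ}\int_\varepsilon^{1-\varepsilon}\varphi.$$

Now let $\tau\to0$ and $\varepsilon\to0$. ∎

This proves (5) and (6). The same lemma decides what a single method can achieve for all $n$.

**Theorem 4:** Let $(L_n)_{n\ge1}$ be positive and nondecreasing. A stable stationary method with $R_n=O(L_n/n)$ exists if and only if

$$\sum_{n\ge1}\frac1{nL_n}<\infty.$$

In that case, (8) with $p_k$ proportional to $1/(k^2L_k)$ has this rate in every normed space. If also $L_n=o(n)$, its iterates converge weakly in Hilbert spaces.

**Proof:** If the series converges, the stated weights are nonincreasing and have finite mean, and $\kappa_n$ is a constant multiple of $1/L_n$. So Theorem 1 applies.

Conversely, suppose that a stable method satisfies $nR_n\le CL_n$ and that the series diverges. Put $L^{(j)}:=\max\{1,CL_{4^j}\}$. By Cauchy condensation, $\sum_j1/L^{(j)}=\infty$. The sum still diverges over the set $\mathcal J:=\{j:L^{(j)}\le j^2\}$.

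Along $\mathcal J$, apply Lemma 4(i) with $\omega=2^{-j}$, $L=L^{(j)}$, $\eta=1/2$ and $\tau=C_0=1$. It gives $c_0>0$ such that

$$\sigma((2^{-j},2^{1-j}])\ge c_0/L^{(j)}$$

for all large $j\in\mathcal J$. This is impossible, since $\sigma((0,1])\le1$. ∎

**Remark:**

- Finitely many averages suffice in Theorem 2. Round each rate in (11) down to an integer power of $e^{-1/\Lambda}$. This changes every rate by a factor $1+O(1/\Lambda)$, which affects only the constants $C$ and the $o(1)$ terms of the proof. The resulting method stores $O(\log^2N)$ vectors and evaluates $T$ once per step.
- The lower bounds concern the current residual at the points where $T$ is evaluated. They make no claim about the best iterate so far, or about a separately averaged output.

## 6. CONCLUDING REMARKS

Shehu's iteration mixes two running averages. Mixing averages over all time scales gives a method that is asymptotically optimal, including the leading constant, among all stable stationary methods in Hilbert spaces. Over the first $N$ iterations, the best guarantee of the form $L/n$ has $L\sim\frac{2}{\pi e}\log N$, against $L=2$ for Halpern's iteration. In general normed spaces, Theorems 1 and 3 show that the order is still $\log N$, but we have not determined the constant there. Our proofs also give no explicit bound on the $o(1)$ term in (5).
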